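# Scaling of Hebbian learning time for inputs with shared amplitudes

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonlinear Hebbian neuron needs about $N^3$ samples to find one of $N$ independent Laplacian features, and this cost has been proposed as a limit on synaptic connectivity. The sparse features of natural signals are not independent, however: their amplitudes fluctuate together. We keep the features orthonormal, the inputs white and every source exactly Laplacian, and let random groups of sources share their variance. When the groups come from a Markov cascade on a regular tree, with sharing probabilities bounded away from one, we prove that the optimal learning time of a normalized Hebbian neuron is $N^3/\chi^2$ up to logarithmic factors. Here $\chi$ is the mean size of the group containing a given feature. A rectifier or cubic nonlinearity with a suitable constant learning rate attains this time. From random initial weights, no other nonlinearity or adaptive learning rate improves on it by more than logarithmic factors. Every exponent in $(1,3]$ occurs. For a translation-invariant, scale-free input model, the same rule learns in nearly linear time, which is optimal among all algorithms up to logarithmic factors.

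## 1 Introduction

Nonlinear Hebbian plasticity extracts sparse features from whitened inputs and accounts for many properties of sensory receptive fields [2, 3]. Whether it can do so quickly in a neuron with many synapses is less clear. Brito [1] argued, through an approximate one-dimensional reduction, that learning one of $N$ symmetric sparse features takes about $N^3/\log^2N$ samples. That work proposed this scaling as a reason for small receptive fields, and suggested predicting learning times from the statistics of sensory data. Cubic scaling also appears in other analyses of independent component analysis and related problems [4, 5, 6].

The calculation in [1] assumes independent sources. In natural images and sounds, the coefficients of different sparse features are nearly uncorrelated, but their magnitudes are strongly dependent [7]. This dependence is commonly modeled by hidden variances on a tree [8, 9]. We ask what it does to the learning time.

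We show that it changes the exponent. For Laplacian sources whose variances are shared through a Markov cascade on a regular tree, the optimal learning time of a normalized Hebbian neuron is $N^3/\chi^2$, up to logarithms. The quantity $\chi$ is the mean number of features that share a given feature's variance. If variance correlations decay with distance as a power $\gamma>0$, the learning time has exponent $\min(3,1+2\gamma)$. The input covariance and the distribution of each source are the same for every $\gamma$, so neither predicts the learning time.

The difficult part is the upper bound. The weights must pass saddle points at every level of the hierarchy, with polynomially small curvature and nearly as much noise as learning can tolerate. We control this passage with a differential inequality for the Hessian of the objective, valid for any nested family of feature sets.

## 2 Results

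### 2.1 Hebbian learning of features with shared amplitudes

The input is $x=\sum_{i=1}^N s_i a_i$, with unknown orthonormal features $a_i\in\mathbb R^N$. Each sample is generated independently. We first draw a random partition of the features into *groups*. Each group $K$ receives an independent exponential variable $\tau_K$ of mean one. We then set $\tau_i=\tau_K$ for $i\in K$, and
$$s_i=\sqrt{\tau_i}\,G_i,$$
with independent standard normal $G_i$.

For every law of the partition, each $s_i$ is Laplacian and $\mathbb E\,xx^T=I$. Singleton groups give the symmetric model of [1] with $N$ features. Define
$$C_{ij}=\operatorname{Cov}(\tau_i,\tau_j)=\Pr(i,j\text{ share a group}),\qquad \chi=\max_i\sum_jC_{ij}.$$

The neuron has unit weight vector $w_t$ and activation $u_t=w_t^Tx_t$, and follows the rule
$$w_{t+1}=\frac{w_t+\eta f(u_t)x_t}{|w_t+\eta f(u_t)x_t|}.\tag{1}$$
We call $f$ *standard* if $f(u)=u^3$, or $f(u)=(u-\theta)_+$ with fixed $\theta>0$. Fix $d\in(0,1)$. The learning time $T$ is the first step at which some overlap $|a_i^Tw_t|$ reaches $d$.

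Throughout, $\ell=\log N$ and $N\to\infty$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is eventually smaller than every power of $1/N$.

### 2.2 The geometry of the optimization surface

Write $w_i=a_i^Tw$, and call $P_S=\sum_{i\in S}w_i^2$ the *mass* of a set $S$ of features. Given the variances, the activation is normal with variance $V=\sum_i\tau_iw_i^2$. Put
$$U_i=\sum_jC_{ij}w_j^2,\qquad \Phi=\sum_iw_i^2U_i=\operatorname{Var}V.$$
The excess kurtosis of the activation is $3\Phi$. The mean update of the cubic rule is, to first order in $\eta$, proportional to
$$b^0_i(w)=(U_i-\Phi)\,w_i.\tag{2}$$

For independent sources $U_i=w_i^2$, so each overlap can only amplify itself. With shared amplitudes, correlated features amplify one another. The weights can then gather on a set of features before any single feature stands out.

This suggests a scaling law. For evenly spread weights, an imbalance grows at a rate of about $\eta\chi/N$ per step, while sampling noise spreads the weights at a rate of about $\eta^2N$. Learning should therefore require $\eta\lesssim\chi/N^2$ and about $N^3/\chi^2$ steps. The next two theorems make this heuristic precise.

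### 2.3 A limit for all nonlinearities and learning rates

**Theorem 1.** *Suppose that, for some fixed $c>0$, w.o.p. no group has more than $N^{1-c}$ elements. Let $w_0$ be uniform on the sphere. At each step of (1), replace $\eta f$ by an arbitrary measurable function $f_t$, which may depend on the past and on the hidden features. There is an absolute constant $A$ such that w.o.p.*
$$\max_i|a_i^Tw_t|\le \ell^4/\sqrt N\qquad\text{for all }t\le\frac{N^3}{\chi^2\ell^A}.$$

No smoothness, small step size or particular geometry of the groups is assumed.

### 2.4 Learning time for hierarchical amplitudes

Fix $q\ge2$ and $0<\rho<1$. Place the $N=q^L$ features at the leaves of a $q$-ary tree. In each sample, keep every edge between heights $k-1$ and $k$ independently with probability $\rho_k\le\rho$. Two leaves share a group when kept edges connect them.

We call this input a *cascade*. It is a hidden Markov tree in the sense of [8]: each node either copies its parent's variance or draws a new one. Features whose common ancestor has height $k$ have $C_{ij}=\kappa_k=(\rho_1\cdots\rho_k)^2$. The neuron knows neither the features nor their arrangement.

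**Theorem 2.** *Consider a cascade and a standard nonlinearity. For every sufficiently large constant $A$, depending only on $q,\rho,f,d$, the learning rate $\eta=\chi/(N^2\ell^A)$ gives, from any initial weights and w.o.p.,*
$$T\le\frac{N^3}{\chi^2}\,\ell^{2A}.$$
*Every cascade satisfies the hypothesis of Theorem 1. Among the rules of that theorem, this time is therefore optimal up to logarithmic factors.*

For $\rho_k=q^{-\gamma/2}$ with fixed $\gamma>0$, features at tree distance $r=q^k$ have $C_{ij}=r^{-\gamma}$. Then $\chi\asymp\sum_{k\le L}q^{(1-\gamma)k}$, and the optimal learning time is
$$T=N^{\min(3,\;1+2\gamma)}\quad\text{up to logarithmic factors.}\tag{3}$$
The exponent is three exactly when $q\rho_k^2\le1$, that is, up to the Kesten–Stigum threshold of the hidden tree [10].

### 2.5 Nearly linear learning time for scale-free inputs

Fast learning does not require a tree. Call $w$ *$\sigma$-splittable* if, for some set $S$ of features,
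$$\operatorname{Var}\Big(\sum_{i\in S}\tau_iw_i^2-P_SV\Big)\ge\sigma.$$
In words, the share of the activation's variance that comes from $S$ fluctuates.

As an example, index the features by the torus $(\mathbb Z/2^L)^2$. In each sample, choose $k$ uniformly in $\{0,\dots,L-1\}$, and let the groups be the cells of a uniformly shifted grid of $2^k\times2^k$ squares. This *random grid* is translation invariant and gives all scales equal weight.

**Theorem 3.** *Let $f$ be standard.*

*(a) For any law of the partition, suppose that every unit vector with all overlaps below $d$ is $\sigma$-splittable, where $1/N\le\sigma\le1$. For every sufficiently large constant $A$, the rate $\eta=(\sigma/\ell)^A/N$ gives $T\le N(\ell/\sigma)^{2A}$ w.o.p., from any initial weights.*

*(b) The random grid satisfies this condition with $\sigma$ of order $1/\ell$. Hence $T\le N\ell^{O(1)}$.*

*(c) For the random grid with a uniformly random orthonormal basis of features, any unit vector computed from at most $N/\ell^7$ samples has, w.o.p., overlap $O(1/\ell)$ with every feature.*

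## 3 Discussion

### 3.1 Relation to earlier analyses of learning time

For a single non-Gaussian direction, cubic learning time for online gradient methods is established in [5, 6]. For $N$ independent light-tailed sources, Li and Jordan [12] prove convergence of the cubic rule from about $N^4$ samples. Auddy and Yuan [13] show that low-degree polynomial estimators need about $N^2$ samples for independent sources. By (3), a single neuron uses fewer than $N^2$ samples on cascades with $\gamma<1/2$.

It is known that sources with dependent variances can be separated [14, 15]. Our question is how that dependence changes the cost in high dimensions.

The closest precedent is the work of Bardone and Goldt [16], where correlated latent variables allow weak recovery of a non-Gaussian direction in nearly linear time. Ricci, Merger and Goldt [17] obtain a related acceleration from large covariance eigenvalues. Both mechanisms use an anisotropic input covariance. Here the covariance is the identity and all features are statistically equivalent, so the neuron has to break every symmetry itself.

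The comparison of two nearby runs in Lemma 2 adapts the coupling argument of Jin et al. [11], and Theorem 3(a) follows their general strategy. That strategy loses powers of the curvature, so it does not give the exponent in Theorem 2. Lemma 4 is what removes this loss. Its form is reminiscent of the matrix Harnack inequalities for heat flow [18].

### 3.2 Implications for receptive fields and the number of synapses

The trade-off between connectivity and learning time proposed in [1] persists, but its severity depends on the data. For a power-law cascade with $\gamma<1$, a budget of $T$ samples supports about $T^{1/(1+2\gamma)}$ synapses, compared with $T^{1/3}$ for independent sources. On the random grid it supports nearly $T$.

The results also suggest a control experiment. Shuffling each feature's coefficient independently across samples preserves the covariance and the sparseness of every feature. In our models, making the sources independent in this way restores the cubic learning time.

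### 3.3 Limits of the analysis

The matching upper bound is proved only for cascades. For other geometries, Theorem 3(a) loses powers of $\sigma$, and we do not know whether (3) holds for translation-invariant power laws. We treat symmetric sources, a complete orthonormal basis and the acquisition of one feature. The logarithmic factors are large and not optimized, so the theorems determine exponents and do not give numerical learning times.

## 4 Methods

### 4.1 Conventions and the mean update

Rule (1) commutes with rotations, so we take the features as coordinate axes. We write $w_S$ for $w$ with the coordinates outside $S$ set to zero. The letter $c$ denotes positive constants, and $\tilde O$ hides a fixed power of $\ell$ that does not depend on $A$. *Negligible* means smaller than every power of $1/N$.

All runs have polynomial length, so we take union bounds over steps and coordinates freely. For a fixed unit vector $z$, the $L^k$ norm of $z^Tx$ is $O(k)$, so $|z^Tx|\le\ell^2$ w.o.p. We apply Azuma's inequality after truncating at such bounds, which changes conditional means negligibly.

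For unit $w$ we have $V-1=\sum_KP_K(\tau_K-1)$. Bernstein's inequality, given the partition, yields
$$|V-1|\le\ell^2\big(\max_KP_K\big)^{1/2}\quad\text{w.o.p.}\tag{4}$$

For standard $f$, let $h(v)=\mathbb Ef'(\sqrt v\,G)$. This equals $3v$ or $\Pr(G>\theta/\sqrt v)$. In both cases $h'>0$ on $(0,\infty)$, and $h'$ and $h''$ are bounded. Moving a constant factor between $f$ and $\eta$, we assume $h'(1)=1$.

The mean update is $b(w)=\mathbb E[f(u)(x-uw)]$. Gaussian integration by parts gives
$$b_i=w_i(r_i-\bar r),\qquad \bar r=\sum_jw_j^2r_j,\qquad r_i=\mathbb E[(\tau_i-1)h(V)]=\mathbb E[\tau_iP_{K(i)}h'(V)],\tag{5}$$
where $K(i)$ is the group of $i$. The last equality uses $\mathbb E[(\tau-1)F(\tau)]=\mathbb E[\tau F'(\tau)]$ for exponential $\tau$.

Thus $b=\nabla\Psi-(w^T\nabla\Psi)w$, where
$$\Psi(w)=\tfrac12\,\mathbb E\int_1^V\big(h(v)-h(1)\big)\,dv.$$
The $L^k$ norm of $\sum_i\tau_iz_i$ is $O(k)\sum_i|z_i|$. Hence $\Psi$ and its first three derivatives are $O(1)$ in operator norm on $|w|\le2$.

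We need one lower bound. Let $Y=\sum_iz_i(\tau_i-1)$ with fixed coefficients, and condition on the partition. Then $\mathbb EY^4\le9(\mathbb EY^2)^2$, so the Paley–Zygmund inequality gives $Y^2\ge\mathbb EY^2/2$ with probability at least $1/36$. For unit $w$, we also have $\Pr(V>200)\le1/200$ and $\Pr(V<1/600)\le e\,\mathbb Ee^{-600V}\le e/600$. These two probabilities sum to less than $1/100$. Averaging over the partition, and taking $Y=V-1$ for the second statement, we obtain on the sphere
$$\mathbb E[Y^2h'(V)]\ge c\,\mathbb EY^2,\qquad \Psi\asymp\Phi.\tag{6}$$

### 4.2 Proof of the lower bound

We prove Theorem 1. Condition on the past, and suppose $\max_j|w_j|\le\ell^4/\sqrt N$. Let $x^\perp=x-uw$. Applying (4) to $w$ and to the uniform weight vector shows that, w.o.p.,
$$|V-1|\le\ell^{-2},\quad |u|\le\ell,\quad \max_j\tau_j\le\ell^2,\quad \max_j|x^\perp_j|\le2\ell^2,\quad N/2\le|x^\perp|^2\le2N.\tag{7}$$

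Up to sign, the next weight vector is $\beta(w+\varphi x^\perp)$, where
$$\varphi=\frac{f_t(u)}{1+uf_t(u)},\qquad\beta=(1+\varphi^2|x^\perp|^2)^{-1/2}.$$
The case $\varphi=\infty$ is understood as a limit. Define two functions of $u$ alone:
$$m=\min(1,N\varphi^2),\qquad \psi=\sqrt N\varphi\,\mathbf 1\{N\varphi^2\le1,\ |u|\le\ell\}.$$
On (7) we have $\beta\le1-m/8$ and $|\sqrt N\beta\varphi-\psi|\le2m$.

Fix $i$, and put $Z=\sqrt Nw_i/(8\ell^2)$ and $Y=\psi x_i^\perp/(8\ell^2)$. On (7), $|Y|\le\sqrt m/4$, and the next value of $Z$ satisfies $|Z'-\beta Z-Y|\le m/2$. If $Z\ge12$, then $-1\le Z'\le Z+Y-m$. Since $\log(1+a)\ge a-a^2$ for $|a|\le1/2$, it follows that
$$e^{|Z'|}\le e^{|Z|}(1+Y-m/4)+e.\tag{8}$$
For $Z\le-12$ the same holds with $-Y$. For $|Z|\le12$ we have $|Z'|\le13$.

We next bound $\mathbb EY$. Since $\mathbb E[x_i\mid u,\tau]=\tau_iw_iu/V$,
$$\mathbb E[\psi x_i^\perp]=w_i\,\mathbb E[(\tau_i-V)F(V)],\qquad F(v)=\frac1v\int u\,\psi(u)\,p_v(u)\,du,$$
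where $p_v$ is the centered normal density of variance $v$.

For $|u|\le\ell$ and $|v-1|\le\ell^{-2}$, we have $p_v\asymp p_1$, and the first two $v$-derivatives of $p_v$ are $\tilde O(p_1)$. In particular, the density of $u$ is at least $cp_1$ on $|u|\le\ell$. By Cauchy–Schwarz, $F$, $F'$ and $F''$ are $\tilde O(\sqrt{\bar m})$ in this range of $v$, where $\bar m=\mathbb Em$.

Expand $F$ around $1$, using
$$\mathbb E(\tau_i-V)=0,\qquad\mathbb E[(\tau_i-V)(V-1)]=U_i-\Phi,\qquad\mathbb E(V-1)^2=\Phi.$$
Both $U_i$ and $\Phi$ are at most $\ell^8\chi/N$. Up to negligible terms, we obtain
$$|\mathbb EY|-\bar m/4\le\tilde O(\chi N^{-3/2})\sqrt{\bar m}-\bar m/4\le\tilde O(\chi^2/N^3).$$

Stop the run when some overlap exceeds $\ell^4/\sqrt N$, and set $e^{|Z|}$ to zero if (7) has failed. Initially $|Z|\le1$ w.o.p. By (8), each step multiplies the mean of $e^{|Z|}$ by at most $1+\tilde O(\chi^2/N^3)$ and adds $O(1)$. For large $A$, this mean is therefore $O(N^3)$ after $N^3/(\chi^2\ell^A)$ steps. An overlap above $\ell^4/\sqrt N$ requires $e^{|Z|}\ge e^{\ell^2/8}$. Markov's inequality and a union bound over $i$ finish the proof. ∎

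### 4.3 Stochastic gradients and escape from unstable regions

From now on $f$ is standard and $N^{-O(1)}\le\eta\le1/N$. We measure *time* by $s=\eta t$.

**Lemma 1.** *Let $1\le H\le N^{O(1)}$. W.o.p. there is a continuous piecewise linear path $y(s)$, $0\le s\le H$, such that, with $w=w_{\lfloor s/\eta\rfloor}$,*
$$|y_i-w_i|=\tilde O(\sqrt{\eta H}),\qquad|\dot y_i-b_i(w)|=\tilde O(\eta N)\,(|w_i|+N^{-1/2}).$$

*Proof.* The normalizing factor in (1) is
$$\big(1+2\eta uf(u)+\eta^2f(u)^2|x|^2\big)^{-1/2}=1-\eta uf(u)+\vartheta(u).$$
W.o.p., both $\vartheta$ and its Lipschitz constant on $|u|\le\ell^2$ are $\tilde O(\eta^2N)$. One update sends $w$ to
$$w+\eta f(u)(x-uw)+\vartheta(u)w+\eta f(u)\big(\vartheta(u)-\eta uf(u)\big)x.\tag{9}$$
Coordinate $i$ of the last two terms is $\tilde O(\eta^2N)|w_i|+\tilde O(\eta^2)$.

The martingale differences $n_t=f(u_t)(x_t-u_tw_t)-b(w_t)$ have coordinates $\tilde O(1)$ w.o.p. By Azuma's inequality, the coordinates of $\eta\sum_{j<t}n_j$ are $\tilde O(\sqrt{\eta H})$. Set $y(\eta t)=w_t-\eta\sum_{j<t}n_j$ and interpolate linearly. ∎

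**Lemma 2.** *Let $\mathcal R$ be a closed set of unit vectors, and $v$ a unit vector with $|v^Tw|\le0.9$ on $\mathcal R$. Let $\eta N\ell^{A_0}\le\nu=O(1)$, where $A_0$ is a sufficiently large absolute constant. Suppose that for all $w,w'\in\mathcal R$, with $\delta=w'-w$ and $\Delta b=b(w')-b(w)$,*
$$\delta^T\Delta b\le(1+\ell^{-3})\,\nu|\delta|^2,\qquad|v^T\Delta b-\nu\,v^T\delta|\le\ell^{-3}\nu|\delta|.\tag{10}$$
*Then, from any starting point, w.o.p. the weights leave $\mathcal R$ within time $\ell^4/\nu$.*

*Proof.* We show that they leave within $n=\lfloor\ell^2/(\eta\nu)\rfloor$ steps with probability at least $c$. The Markov property, applied $\lfloor\ell^2\rfloor$ times, then gives the claim.

Start two runs at $w_0\in\mathcal R$. Give them the same inputs, except that the first input of the second run is shifted by $N^{-3}v^\perp$, where $v^\perp=v-(v^Tw_0)w_0$. Given the variances, this shifts a Gaussian vector, and $\Pr(\min_i\tau_i<N^{-2})\le1/N$. The laws of the two runs are therefore within $O(1/N)$ in total variation.

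The shift does not change the first activation $u$, and $|f(u)|\ge c$ with probability at least $c$. On this event, w.o.p., the difference between the runs after one step is $\delta_1=\eta f(u)N^{-3}(v^\perp+o(1))$. Since $|v^\perp|>0.43$, we get $|v^T\delta_1|\ge0.4|\delta_1|$ and $|\delta_1|\ge N^{-O(1)}$.

At later steps, (9) gives w.o.p.
$$\delta_{t+1}=\delta_t+\eta X_t+\tilde O(\eta^2N|\delta_t|).$$
Here $X_t$ has conditional mean $\Delta b$ and norm $\tilde O(\sqrt N|\delta_t|)$. Its component along any direction determined by the past is $\tilde O(|\delta_t|)$. By the condition on $\eta$, both $\tilde O(n\eta^2N)$ and $\tilde O(\eta\sqrt n)$ are $o(1)$.

While both runs remain in $\mathcal R$, the first inequality in (10) and Azuma's inequality, applied to $\log|\delta_t|$, give
$$|\delta_t|\le2(1+\eta\nu)^{t-1}|\delta_1|\qquad(t\le n).$$
Now consider $(1+\eta\nu)^{1-t}v^T\delta_t/|\delta_1|$. By the second inequality in (10), its increments consist of martingale differences of size $\tilde O(\eta)$ and remainders of size at most $2\ell^{-3}\eta\nu+\tilde O(\eta^2N)$. It therefore changes by $o(1)$ in $n$ steps.

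If both runs stayed in $\mathcal R$, we would have $|\delta_n|\ge N^{-O(1)}e^{\ell^2/2}>2$, which is impossible. So with probability at least $c$ one of the runs leaves. Their laws differ by $O(1/N)$, so the first run leaves with probability at least $c/3$. ∎

### 4.4 Learning time for splittable inputs

**Lemma 3.** *Let $1/N\le\sigma\le1$ and $\eta N\le(\sigma/\ell)^{A_1}$, where $A_1$ is a sufficiently large absolute constant. W.o.p., within time $H=(\ell/\sigma)^{20}$ the weights reach a point $w$ that is not $\sigma$-splittable and satisfies $\Psi(w)\ge\Psi(w_0)-\sigma$.*

*Proof.* Put $\varepsilon=\sigma/(\ell H)$. For large $A_1$, Lemma 1 gives $|y-w|\le\varepsilon$ and $|\dot y-b(w)|\le\varepsilon$. Hence
$$\frac d{ds}\Psi(y)=|b(w)|^2+O(\varepsilon).$$
This gives the bound on $\Psi$ at all times up to $H$, and also $\int_0^H|b|^2ds=O(1)$.

Let $W=\ell^5/\sigma$ and $\alpha=\sigma/\ell^4$. Some time window of length $W$ has $\int|b|^2=O(W/H)$. Within it the weights move by $O(W/\sqrt H)=o(\alpha)$, and its first unit of time contains an iterate $w^0$ with $|b(w^0)|\le\alpha$.

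Suppose $w^0$ is $\sigma$-splittable, with set $S$. On tangent vectors, the Hessian of $\Psi$ on the sphere is the quadratic form
$$z\mapsto\sum_iz_i^2(r_i-\bar r)+2\,\mathbb E\Big[\Big(\sum_i\tau_iw^0_iz_i\Big)^2h'(V)\Big].$$
Take $z_i=w_i^0(\mathbf 1_S(i)-P_S)$, a tangent vector of norm at most one. The first term is at least $-|b(w^0)|$, and the second is at least $c\sigma$ by (6). The top eigenvalue therefore satisfies $\nu\ge c\sigma/2$. Let $v$ be a corresponding unit tangent eigenvector.

On the cap $|w-w^0|\le\alpha$, Taylor's formula gives (10), because the errors are $O(\alpha)=o(\ell^{-3}\nu)$. By Lemma 2 and a union bound over starting steps, w.o.p. the run leaves every such cap within time $\ell^4/\nu=o(W)$. Hence $w^0$ is not $\sigma$-splittable. ∎

**Proof of Theorem 3.** Part (a) follows directly from Lemma 3.

For (b), let $m_k$ be the largest mass of a square of side $2^k$. Then $m_{k+1}\le4m_k$ and $m_L=1$. The variance in the definition of splitting equals
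$$\mathbb E\sum_K(P_{K\cap S}-P_SP_K)^2.$$
If $m_0\ge1/32$, take $S$ to be the heaviest feature. The grid of side one contributes at least $m_0^2(1-d^2)^2/L$.

Otherwise, let $k$ be minimal with $m_k\ge1/32$, and let $S$ be a square attaining $m_k$. Then $m_k<1/8$ and $m_{k+1}<1/2$, so $k+1<L$. With probability at least $1/(4L)$, the square $S$ lies within a group of side $2^{k+1}$. That group contributes at least $64^{-2}$. This proves (b).

For (c), let $X$ be the $N\times n$ matrix of sources, with $n\le N/\ell^7$ and each column divided by its value of $\max_i\sqrt{\tau_i}$. W.o.p., the conditional variances in each column sum to at least $N/\ell^3$. Indeed, with at most $\ell^3$ groups, the group of largest variance suffices. With more groups, w.o.p. the mean variance is at least $1/2$ and the largest is at most $\ell^2$.

Condition on the variances. Then $\Sigma=\mathbb EX^TX$ is diagonal with entries at least $N/\ell^3$. For unit $z$, the vector $X\Sigma^{-1/2}z$ has independent normal coordinates, whose variances are at most $\ell^3/N$ and sum to one. Its squared norm is within $1/4$ of one, except with probability $2e^{-cN/\ell^3}$. A $1/4$-net of at most $9^n$ points gives $X^TX\succeq\Sigma/2$ w.o.p.

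Each row of $X$ has squared norm at most $n\ell^2$ w.o.p. Each feature therefore has squared projection at most $2n\ell^5/N\le2\ell^{-2}$ on the span of the inputs. Given the inputs, the law of the features is invariant under rotations that fix this span. The remaining component of any estimate thus has overlap $O(\ell/\sqrt N)$ with each feature, w.o.p. ∎

### 4.5 Reduction of the cascade to a quartic objective

The remaining sections prove Theorem 2. A *block* is the set of leaves below a node. For a block $D$ of height $k$, put $J_D=J_k=\kappa_k-\kappa_{k+1}$, with $\kappa_0=1$ and $\kappa_{L+1}=0$. Then
$$C=\sum_DJ_D\mathbf 1_D\mathbf 1_D^T,\qquad U_i=\sum_{D\ni i}J_DP_D,\qquad\Phi=\sum_DJ_DP_D^2.$$
We also use these formulas off the sphere, where $U_i^{1/2}$ and $\Phi^{1/4}$ are seminorms.

Let $g_k=\sum_{j\le k}J_jq^{j-k}$ and $g=g_L=\chi/N$. By Cauchy–Schwarz, the blocks contained in a block $D$ of height $k$ contribute at least $g_kP_D^2$ to $\Phi$. In particular, $\Phi\ge g\ge1/N$ on the sphere. Since $J_k\ge(1-\rho^2)\kappa_k$ and $g\le g_k+\kappa_{k+1}$,
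$$\kappa_{k+1}=O(g_k),\qquad g=O(g_k).\tag{11}$$

**Groups have small mass.** Suppose $w$ is a unit vector with $\max_iw_i^2\le\omega$, and let $k$ be maximal with $q^k\le\omega^{-1/2}$. Blocks of height $k$ have mass at most $\sqrt\omega$. Any group not contained in such a block consists of leaves connected to their ancestors at height $k$. The total mass of those leaves has mean at most $\rho^k$, and it is a sum of independent contributions from the blocks of height $k$. By Hoeffding's inequality it is at most $\rho^k+\ell\omega^{1/4}$ w.o.p. Hence
$$\max_KP_K=O(\ell\omega^c)\quad\text{w.o.p.}$$
For uniform weights, this verifies the hypothesis of Theorem 1.

**The rectifier follows the cubic rule.** Fix $\epsilon=\ell^{-60}$. By (4), we may fix a power $\omega$ of $1/\ell$ such that $|V-1|\le\epsilon^2$ w.o.p. whenever $\max_iw_i^2\le\omega$. Call such unit vectors *spread*. Since $U_i=\mathbb E[\tau_iP_{K(i)}]$, equation (5) gives, for spread $w$,
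$$r_i-U_i=O(\epsilon^2)(U_i+g),\qquad b_i-b_i^0=O(\epsilon^2)(U_i+\Phi)|w_i|.\tag{12}$$

We also need to compare increments. Let $w$ and $w'=w+\delta$ be spread, and let $\Lambda\ge g$ be the largest $U_i$ at either point. Then
$$|\Delta b-\Delta b^0|=O(\epsilon^2\Lambda|\delta|).\tag{13}$$
To see this, write $b-b^0=\Gamma-(w^T\Gamma)w$, with $\Gamma_i=w_i(r_i-U_i)$. In view of (12), it suffices to bound, for unit $z$,
$$\sum_iz_iw_i\,\Delta(r_i-U_i)=\mathbb E\Big[Y\big(h(V')-h(V)-(V'-V)\big)\Big],\qquad Y=\sum_iz_iw_i(\tau_i-1).$$
The factor multiplying $Y$ is $O\big(\max(|V-1|,|V'-1|)\,|V'-V|\big)$. Moreover, $\mathbb EY^2\le\sum_{ij}C_{ij}z_i^2w_j^2\le\Lambda$. In the same way, $V'-V=\sum_i\delta_i(w_i+w_i')(\tau_i-1)$ has second moment at most $4\Lambda|\delta|^2$. Cauchy–Schwarz gives (13).

### 4.6 A curvature inequality for nested blocks

For any family $\mathcal F$ of blocks, define
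$$M(y)=\frac13\sum_{D\in\mathcal F}J_D\big(|y_D|^2I_D+2y_Dy_D^T\big),$$
where $I_D$ projects onto the coordinates in $D$. Let $U_i^{\mathcal F}$ be the contribution of $\mathcal F$ to $U_i$. The vector $M(y)y$ has coordinates $U_i^{\mathcal F}y_i$, and its Jacobian is $3M(y)$. Also,
$$\tfrac13\operatorname{diag}(U^{\mathcal F})\preceq M\preceq\operatorname{diag}(U^{\mathcal F}),\qquad z^TM(y)z=y^TM(z)y.\tag{14}$$
By the last identity, $(z^TM(y)z)^{1/2}$ and $\|M(y)\|^{1/2}$ are seminorms in $y$.

**Lemma 4.** *Along $\dot y=M(y)y$, we have $\dot M\succeq2M^2$.*

*Proof.* Fix $z$, and write $P_D=|y_D|^2$, $Q_D=y_D^Tz_D$ and $R_D=|z_D|^2$. Direct computation gives
$$z^T\dot Mz=\frac23\sum_{D,E}J_DJ_E\,P_E\big(R_DP_{D\cap E}+2Q_DQ_{D\cap E}\big),$$
$$|Mz|^2=\frac19\sum_{D,E}J_DJ_E\big(P_DP_ER_{D\cap E}+2(P_DQ_E+Q_DP_E)Q_{D\cap E}+4Q_DQ_EP_{D\cap E}\big).$$
Disjoint pairs contribute nothing, and all other pairs are nested. For $D\subsetneq E$, the terms $(D,E)$ and $(E,D)$ contribute to $\frac92(z^T\dot Mz-2|Mz|^2)$ the amount $J_DJ_E$ times
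$$P_DP_ER_D+2P_EQ_D^2+3P_D^2R_E-6P_DQ_DQ_E.$$
For $D=E$ the contribution is half of this. Since $P_DR_D\ge Q_D^2$ and $Q_E^2\le P_ER_E$, the expression is at least
$$3\big(|Q_D|\sqrt{P_E}-P_D\sqrt{R_E}\big)^2\ge0.\qquad∎$$

### 4.7 Ties between blocks are unstable

Fix a block $B$ of height $k\ge1$. From now on, $M$ refers to the blocks strictly contained in $B$. Put $\mu=\|M(y)\|$ and $\phi=y^TM(y)y$. For $D\subsetneq B$, let $M_D\preceq M$ refer to the blocks contained in $D$, including $D$. Define the deficits
$$\xi_B=1-\frac{\phi}{\mu P_B},\qquad\xi_D=1-\frac{y^TM_Dy}{\mu P_D},$$
which lie in $[0,1]$. A small deficit identifies an approximate top eigenvector, because
$$0\preceq X\preceq\mu I\quad\Longrightarrow\quad|(X-\mu I)z|^2\le\mu\,z^T(\mu I-X)z.\tag{15}$$

Suppose $|y|=1+O(\epsilon)$ and $y_i^2\le2\epsilon/N$ outside $B$. Then $P_B=1+O(\epsilon)$ and $\mu\ge\phi/P_B\ge g_{k-1}P_B/q$. By (11) and (14),
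$$g,\ \kappa_k,\ \max_iU_i,\ \Phi=O(\mu).\tag{16}$$

**Lemma 5.** *Let $\alpha=\ell^{-7}$, and let $\eta$ be as in Theorem 2. Let $w^0$ be a unit vector with $0<P_D\le2/3$ and $\xi_B,\xi_D\le\alpha$, and put $\mu_0=\mu(w^0)$. Let $\mathcal R$ be the set of spread vectors $w$ satisfying*
$$w_i^2\le2\epsilon/N\ \ (i\notin B),\qquad\mu(w)\le(1+\alpha)\mu_0,$$
$$|w-w^0|\le\alpha,\qquad|w_D-w_D^0|\le\alpha|w_D^0|.$$
*A run started at $w^0$ leaves $\mathcal R$ within time $\ell^4/\mu_0$, w.o.p.*

*Proof.* We may assume $w^0\in\mathcal R$. We apply Lemma 2 with $\nu=2\mu_0$ and $v=w^0_D/|w_D^0|$. On $\mathcal R$ we have $|v^Tw|\le(1+\alpha)\sqrt{2/3}<0.9$. By (16), $\nu\ge cg=c\eta N\ell^A$.

By (13) and (16), it suffices to verify (10), with errors $o(\ell^{-3})$, for
$$b^0(w)=\sum_EJ_EP_E(w_E-P_Ew).$$
Take $w,w'\in\mathcal R$ and $\delta=w'-w$, and let $z$ range over the segment between them. We divide the blocks $E$ into three classes.

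*Blocks disjoint from $B$.* Their matrix has norm at most $2\epsilon g$ at $z$, by (14). They contribute $O(\epsilon\mu_0|\delta|)$ to $\Delta b^0$.

*Blocks containing $B$.* On the sphere, $w_E-P_Ew=|w_{E^c}|^2w-w_{E^c}$, and $|w_{E^c}|^2\le2\epsilon$ on $\mathcal R$. Such a block contributes $J_E\big(-\delta_{E^c}+O(\sqrt\epsilon|\delta|)\big)$. These weights $J_E$ sum to $\kappa_k=O(\mu_0)$. The vector $-\delta_{E^c}$ is orthogonal to $v$ and has nonpositive product with $\delta$, so it harms neither inequality in (10).

*Blocks strictly inside $B$.* By the seminorm property, $0\preceq M(z)\preceq(1+\alpha)\mu_0I$. We also have
$$v^TM(z)v\ge z_D^TM_D(v)z_D,\qquad M_D(v)=\frac{M_D(w^0)}{|w_D^0|^2}\preceq\frac{\mu_0}{|w_D^0|^2}I.$$
The quadratic form $z_D^TM_D(v)z_D$ equals $(1-\xi_D)\mu_0$ at $z=w^0$. Since $|z_D-w_D^0|\le\alpha|w_D^0|$, we get $v^TM(z)v\ge(1-O(\alpha))\mu_0$. The same reasoning with $\xi_B$ gives this bound with $w^0$ in place of $v$. By (15),
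$$M(z)v=\mu_0v+O(\sqrt\alpha\,\mu_0),\qquad M(z)z=\mu_0w^0+O(\sqrt\alpha\,\mu_0).$$

The field $M(z)z-\phi(z)z$ has Jacobian $3M(z)-\phi(z)I-4z\,(M(z)z)^T$. Since $\delta$ is orthogonal to $w+w'$, we have $|\delta^Tw^0|\le\alpha|\delta|$. These blocks therefore contribute
$$(3\bar M-\mu_0I)\delta+O(\sqrt\alpha\,\mu_0|\delta|),$$
where $\bar M$ is the average of $M(z)$ over the segment.

Finally, $\bar M\preceq(1+\alpha)\mu_0I$ and $\bar Mv=\mu_0v+O(\sqrt\alpha\,\mu_0)$. As $\sqrt\alpha=o(\ell^{-3})$, both inequalities in (10) follow. ∎

### 4.8 Descent through the hierarchy

**Lemma 6.** *Under the hypotheses of Theorem 2, w.o.p. some iterate before time $H=\ell^{55}/g$ is not spread.*

*Proof.* We work on the event that Lemma 1 holds, and that the conclusion of Lemma 5 holds for every starting step and every pair of blocks to which it applies. The rest of the argument is deterministic.

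Suppose that all iterates up to time $H$ are spread. We have $\eta N=g\ell^{-A}$. For large $A$, Lemma 1 gives $|y_i-w_i|\le\epsilon^2/\sqrt N$. The seminorms $U_i^{1/2}$ and $\Phi^{1/4}$ of $y-w$ are then at most $\epsilon^2g^{1/2}$ and $\epsilon^2g^{1/4}$. Together with (12), this yields
$$\dot y_i=(U_i-\Phi)y_i+O(\epsilon^2)(U_i+\Phi)(|y_i|+N^{-1/2}),\tag{17}$$
with all quantities now evaluated at $y$.

Say that $y$ is *confined* to $B$ if $y_i^2\le\epsilon/N$ for all $i\notin B$. Initially it is confined to the root block. We show that confinement persists, and that it passes to a child block within time $O(\ell^{53}/g)$.

**Step 1: confinement persists.** Let $B$ have height $k<L$, and suppose $y_i^2\le2\epsilon/N$ outside $B$. For $i\notin B$,
$$U_i\le\kappa_{k+1}|y|^2+2\epsilon g,\qquad\Phi\ge(\kappa_{k+1}+g_k)P_B^2.$$
By (11), $U_i\le(1-c)\Phi$. Equation (17) then makes $|y_i|$ decrease whenever $y_i^2\ge\epsilon/N$. A path confined to $B$ therefore remains confined to it.

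**Step 2: there is a period of almost constant curvature.** Let $y$ be confined to a block $B$ of height $k\ge1$. The blocks containing $B$ contribute $\kappa_k(1+O(\epsilon))$ to $\Phi$, and also to $U_i$ for $i\in B$. The blocks disjoint from $B$ contribute at most $\epsilon^2g$ to $\Phi$. By (16) and (17),
$$\dot y_B=(M-\phi I)y_B+e,\qquad|e_i|=O(\epsilon\mu)\big(|y_i|+\sqrt{\epsilon/N}\big).\tag{18}$$
By (14) and (16), $\|M(e)\|=O(\epsilon^2\mu^3)$.

The function $\mu(y(s))$ is Lipschitz. At almost every time, its derivative equals $2y^TM(z)\dot y$, where $z$ is a unit top eigenvector of $M(y)$. In this expression, the term $My_B$ of (18) contributes at least $2\mu^2$, by Lemma 4. The term $-\phi y_B$ contributes $-2\phi\mu$. The error contributes $O(\sqrt{\mu\|M(e)\|})=O(\epsilon\mu^2)$.

Measure durations by the *clock* $\int\mu\,ds$, and let a prime denote differentiation with respect to this clock. We have shown the first inequality below, and the second follows from (15) and (18):
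$$(\log\mu)'\ge2\xi_B-O(\epsilon),\qquad|y_B'|=O(\sqrt{\xi_B}+\epsilon).\tag{19}$$

Divide the clock into periods of length $\ell^{30}$, and put $\zeta=\ell^{-22}$. Note that $\epsilon\ell^{30}=o(\zeta)$. Since $c/N\le\mu\le2$, among the first $\lceil2\ell/\zeta\rceil$ periods there is one over which $\log\mu$ rises by at most $\zeta$. Call it *quiet*. It ends within time $O(\ell^{53}/g)$. By (19), during the quiet period $\log\mu$ varies by at most $2\zeta$, and $\int\xi_B\le\zeta$.

**Step 3: in a quiet period, all children but one lose their mass.** Call a block $D$ *thin* if $P_D\le\epsilon|D|/N$. Call $D\subsetneq B$ *exposed* if all blocks strictly between $D$ and $B$ are thin. Those intermediate blocks contribute at most $\epsilon g$ to any $U_i$. If $D$ is exposed and $P_D\ge\epsilon|D|/(2N)$, equation (18) gives
$$y_D'=\big(M_D/\mu-I+\xi_BI\big)y_D+O(\epsilon|y_D|).$$
Using (15), we obtain
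$$(\log P_D)'=2(\xi_B-\xi_D)+O(\epsilon),\qquad|y_D'|\le\big(\sqrt{\xi_D}+\xi_B+O(\epsilon)\big)|y_D|.\tag{20}$$

Suppose $D$ is exposed for the rest of the quiet period. By (20), above the level $\epsilon|D|/(2N)$ its mass can grow by at most a factor $1+O(\zeta)$. This has two consequences. First, once $P_D$ is at or below this level, $D$ stays thin for the rest of the period. Second, every child of $B$ other than the initially heaviest has mass at most $0.6$ throughout, since children are always exposed.

Let $D$ be one of these lighter children, or a block inside one, and suppose it is exposed for the rest of the period. We claim that $P_D$ falls to $\epsilon|D|/(2N)$ within $2\ell^{28}$ clock units.

If it does not, (20) gives $\int\xi_D\le\ell$ over those units, because $\log P_D$ can fall by at most $\log(2N/\epsilon)$. Hence there is a window of $\ell^5$ clock units in which $\int\xi_D\le\zeta$. In its first unit, choose a moment with $\xi_B+\xi_D\le2\zeta$, and let $w^0$ be the iterate at that moment.

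By (19), (20) and Cauchy–Schwarz, during the window $y_B$ moves by $O(\sqrt{\ell^5\zeta})=o(\alpha)$, and $y_D$ moves by $o(\alpha)|y_D|$. The part of $y$ outside $B$ has norm at most $\sqrt\epsilon$, and $\mu$ changes by a factor $1+O(\zeta)$.

These statements transfer from $y$ to the iterates, because
$$|y-w|\le\epsilon^2,\qquad|y_D-w_D|=O(\epsilon)|y_D|,\qquad\|M(y-w)\|\le\epsilon^4g.$$
In particular, the deficits change by $O(\epsilon)$. Thus $w^0$ satisfies the hypotheses of Lemma 5, yet the run stays in $\mathcal R$ for time $(1-o(1))\ell^5/\mu_0$. This contradiction proves the claim.

Apply the claim to all the lighter children. Once they are thin for the rest of the period, their own children are exposed, and the claim applies again. After at most $L$ rounds, which take at most $2L\ell^{28}<\ell^{30}$ clock units, every single feature in the lighter children is thin. The path is then confined to the remaining child.

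**Step 4: conclusion.** After $L$ such descents, which take time $O(\ell^{54}/g)<H$, the path is confined to a single feature. The iterate then has an overlap close to one, so it is not spread. This is the required contradiction. ∎

**Proof of Theorem 2.** At the first iterate that is not spread, $\Phi\ge\omega^2$, and so $\Psi\ge c\omega^2$ by (6). Apply Lemma 3 from that step, with $\sigma$ a sufficiently high fixed power of $1/\ell$. For large $A$, its condition on $\eta$ holds. Within a further time $(\ell/\sigma)^{20}$, the weights reach a point that is not $\sigma$-splittable and has $\Phi\ge c\omega^2$.

For every $k$ we have $\Phi\le q^k\max_iw_i^2+\rho^{2k}$. Choosing $k$ minimal with $\rho^{2k}\le c\omega^2/2$ shows that the largest $w_i^2$ is at least a fixed power $\omega'$ of $1/\ell$, which does not depend on $\sigma$.

Suppose this overlap were below $d$. Since $C\succeq J_0I$, the set $S=\{i\}$ would give a variance of at least $J_0\,\omega'^2(1-d^2)^2\ge\sigma$, and the point would be $\sigma$-splittable. So the overlap is at least $d$. For large $A$, the number of steps is at most
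$$\frac1\eta\Big(\frac{\ell^{55}}g+\Big(\frac\ell\sigma\Big)^{20}\Big)\le\frac{N\ell^{2A}}{g^2}=\frac{N^3}{\chi^2}\,\ell^{2A}.$$
The hypothesis of Theorem 1 was verified in Section 4.5. ∎
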